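\documentclass{article}
\usepackage[a4paper]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cb}{\bar{c}}
\newcommand{\sample}{\operatorname{sample}}

\title{A short analysis of adaptive graphlet sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit Adaptive Graphlet Sampling (AGS), the algorithm of Bressan, Leucci
and Panconesi that estimates the counts of all $k$-node motifs in a colored
graph within a factor $1\pm\epsilon$. We give a short proof of its accuracy
that uses only $1+x\le e^x$, one integral, and Markov's inequality. A single
calculation handles both overestimates and underestimates, at all steps of the
run and under any rule for choosing the samples. The proof also settles the
range of the guarantee. With the constant $4$ in the published stopping
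threshold, it holds exactly for $\epsilon\le 0.663\ldots$; with the constant
$6$, it holds for all $\epsilon\in(0,1)$. Finally, we obtain the
near-optimality of AGS from a coupon-collector argument.
\end{abstract}

\section{Introduction}
The small connected induced subgraphs of a network, known as \emph{graphlets}
or \emph{motifs}, are widely used to describe its local structure. In large
graphs their counts are usually estimated by sampling. One of the most
successful methods rests on color coding~\cite{AYZ,CC}: after coloring the
nodes at random with $k$ colors, one can draw uniformly a $k$-node tree whose
nodes have distinct colors, and look at the graphlet it spans. The weakness of
this method is that rare graphlets are almost never seen.

Bressan, Leucci and Panconesi~\cite{BLP19,BLP} addressed this weakness with
Adaptive Graphlet Sampling (AGS). Their algorithm keeps changing the shape of
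the sampled tree, so as to avoid the graphlets it has already seen often. It
stops once each of the $s$ graphlets on $k$ nodes has been seen at least
\begin{equation}\label{eq:threshold}
\cb=\left\lceil \frac{4}{\epsilon^2}\ln\frac{2s}{\delta}\right\rceil
\end{equation}
times. Their main theorem~\cite[Theorem~4]{BLP} states that, if the shapes are
chosen optimally, then with probability at least $1-\delta$ all the final
estimates are correct within a factor $1\pm\epsilon$. A companion
result~\cite[Theorem~6]{BLP} states that, under the same assumption, the number
of samples is within a factor $O(\ln s)$ of the best fixed allocation.

The analysis has to cope with a sampling distribution and a stopping time that
both depend on the samples. The proof in~\cite{BLP} does so by building a
centered martingale, bounding its conditional variances, and invoking a
Bernstein-type tail inequality from~\cite{AGL}. It then treats the two tails by
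different arguments, the second of which requires a first-crossing time and a
bound on the overshoot. In this work we show that none of these steps is needed.

\subsection{Our results}
Our main result is a self-contained proof, three paragraphs long, of the
accuracy of AGS (Theorem~\ref{thm:apx}). It gives more than the original
statement: the assumption on the choice of the shapes disappears, and the
guarantee holds throughout the run, for every graphlet seen at least $\cb$
times. We then prove the bound on the number of samples, both in expectation
and with high probability (Theorem~\ref{thm:cost}).

The range of $\epsilon$ needs a qualification. The setting of~\cite{BLP} allows
any $\epsilon,\delta\in(0,1)$. With the specific constant $4$
in~\eqref{eq:threshold}, however, the guarantee is false when $\epsilon$
exceeds $\epsilon_0=0.663\ldots$ and $\delta$ is small
(Theorem~\ref{thm:lb}). We prove it with that constant for all
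$\epsilon\le\epsilon_0$, which is therefore the largest possible range. With
$6$ in place of $4$ we prove it for all $\epsilon\in(0,1)$.

\textbf{Technical contributions.}
For each graphlet, AGS maintains a count $c$ and a weight $w$, and it estimates
the true value $g$ by $c/w$. We track the classical exponential potential
$(1+\lambda)^{c}e^{-\lambda gw}$, with $\lambda$ equal to the signed error
$\pm\epsilon$ that we want to exclude. The potential does not grow in
expectation, and such an error forces it to be exponentially large in $c$.
Thus we need neither the value of the final count nor any information on when
the algorithm stops.

\textbf{Remark.}
The new proof also closes three gaps in the analysis of~\cite{BLP}. First, that
analysis takes every final count to be exactly $\cb$, whereas AGS goes on
counting a graphlet after it reaches the threshold. Second, its numerical
estimate for the upper tail requires $(1+\epsilon)^2\le2$. Third, its bound on
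the number of samples is derived for a deterministic process driven by expected
counts, whereas AGS is driven by the observed ones.

\paragraph{Manuscript organization.}
The rest of this section covers earlier work and notation.
Section~\ref{sec:ags} recalls the algorithm, and Section~\ref{sec:apx} proves
its accuracy. Section~\ref{sec:eff} bounds the number of samples and shows that
the threshold is essentially tight.

\subsection{Related work}
AGS appeared in~\cite{BLP19} and in its extended version~\cite{BLP}. We know of
no other analysis of it, and we follow the numbering of the arXiv version
of~\cite{BLP}.

The probabilistic ideas that we use are not new. Exponential comparisons
between a sum of dependent indicators and the sum of their conditional
probabilities go back to Freedman~\cite{Freedman}, and our potential is the
standard one for that purpose. Stopping a nonnegative potential and applying
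Markov's inequality is the argument behind Ville's maximal
inequality~\cite{Ville}. Howard, Ramdas, McAuliffe and Sekhon~\cite{HRMS}
develop these ideas into a general theory of time-uniform bounds, from which
Theorem~\ref{thm:apx} could also be derived. Koufogiannakis and
Young~\cite{KY} use a related stopping-time inequality to analyze a randomized
covering algorithm, and Storopoli~\cite{Storopoli} has recently found the sharp
form of Freedman's bounds. Our contribution is to observe that the bare
potential already gives the whole guarantee of AGS, so that none of these
results has to be invoked.

With a single graphlet of interest and a fixed tree shape, AGS reduces to
sampling until a prescribed number of successes, a rule studied by Dagum, Karp,
Luby and Ross~\cite{DKLR} and by Chen~\cite{Chen}. For independent samples,
Chen obtains the same exponent $\varphi(\epsilon)$ that appears below, and we
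borrow his notation. Theorem~\ref{thm:apx} says that adaptivity costs nothing
in this bound.

For the number of samples we retain the covering formulation of~\cite{BLP}, and
we compare the greedy choice with a fractional cover in the manner of
Lov\'asz~\cite{Lovasz}. Covering problems with random sets are studied in
general by Goemans and Vondr\'ak~\cite{GV}.

\subsection{Preliminaries and notation}
We fix a graph $G$ and a coloring of its nodes with $k$ colors. A subgraph is
\emph{colorful} if no color repeats in it. Let $H_1,\ldots,H_s$ be the
connected graphs on $k$ nodes, up to isomorphism, and let $g_i$ be the number
of colorful induced copies of $H_i$ in $G$. As in the analysis of AGS
in~\cite{BLP}, these are the quantities to be estimated; the error due to the
coloring is a separate matter. Let $T_1,T_2,\ldots$ be the trees on $k$ nodes,
or \emph{treelets}, that have a colorful copy in $G$, not necessarily induced.
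We write $t_j>0$ for the number of such copies of $T_j$, and $\sigma_{ij}$ for
the number of spanning trees of $H_i$ isomorphic to $T_j$.

For $\lambda>-1$ we define
\begin{equation}\label{eq:phi}
\varphi(\lambda)=\ln(1+\lambda)-\frac{\lambda}{1+\lambda}
=\lambda^2\int_0^1\frac{x\,dx}{(1+\lambda x)^2},
\end{equation}
where the second equality follows from $\varphi(0)=0$ and
$\varphi'(y)=y/(1+y)^2$. The integral is positive and strictly decreasing in
$\lambda$. It equals $1/2$ at $\lambda=0$ and $\ln2-1/2=0.193\ldots$ at
$\lambda=1$, so it equals $1/4$ at a unique point $\epsilon_0=0.663\ldots$.
Hence, for all $\epsilon\in(0,1)$,
\begin{equation}\label{eq:phibounds}
\varphi(-\epsilon)\ge\varphi(\epsilon)>\frac{\epsilon^2}{6},
\qquad\text{and}\qquad
\varphi(\epsilon)\ge\frac{\epsilon^2}{4}\iff\epsilon\le\epsilon_0 .
\end{equation}

\section{Color coding and the AGS algorithm}\label{sec:ags}
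AGS accesses $G$ through the numbers $t_j$ and the operation $\sample(T_j)$.
This operation draws a uniform colorful copy of $T_j$, using fresh randomness,
and reports the graphlet induced by its nodes. Each colorful copy of $H_i$ is
spanned by $\sigma_{ij}$ copies of $T_j$, so the outcome is $H_i$ with
probability
\begin{equation}\label{eq:a}
a_{ji}=\frac{g_i\,\sigma_{ij}}{t_j}.
\end{equation}

The algorithm has an integer threshold $\cb\ge1$. For each $i$ it stores a
count $c_i$ and a weight $w_i$, both initially $0$, and it calls $H_i$
\emph{covered} when $c_i\ge\cb$. Starting from any treelet, it repeats the
following \emph{step}, where $T_j$ is the current treelet.
\begin{enumerate}
\item For every $i$, add $\sigma_{ij}/t_j$ to $w_i$.
\item Call $\sample(T_j)$, and add $1$ to the count of the reported graphlet.
\item If that graphlet is now covered, select the current treelet anew.
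\end{enumerate}
When all graphlets are covered, AGS stops and outputs the ratios $c_i/w_i$.
Note that $c_i\ge1$ implies $w_i>0$.

We say that the selection is \emph{greedy} if it always picks a treelet that
minimizes the probability of reporting a covered graphlet. This is the
hypothesis of Theorems~4 and~6 of~\cite{BLP}. The implementation approximates
the greedy choice by using $c_i/w_i$ in place of $g_i$ in~\eqref{eq:a}.

\section{Approximation guarantees of AGS}\label{sec:apx}
We now prove the main theorem. The treelet may be selected by any rule that
depends only on the past, so the result applies both to the greedy rule and to
the implemented one.

\begin{theorem}\label{thm:apx}
Let $\epsilon\in(0,1)$. With probability at least
$1-2s\,e^{-\cb\,\varphi(\epsilon)}$, at the end of every step of AGS, every
covered graphlet $H_i$ satisfies
\[
(1-\epsilon)\,g_i\le\frac{c_i}{w_i}\le(1+\epsilon)\,g_i .
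\]
In particular, this holds for all $i=1,\ldots,s$ when AGS stops.
\end{theorem}

\begin{proof}
Fix $i$ and $\lambda\in\{\epsilon,-\epsilon\}$, and consider the positive
quantity
\[
\Phi=(1+\lambda)^{c_i}\,e^{-\lambda g_iw_i},
\]
which is initially $1$. Condition on everything that precedes a step, including
its treelet $T_j$, and let $p=a_{ji}$. By~\eqref{eq:a}, the step adds $p$ to
$g_iw_i$, and it adds $1$ to $c_i$ with probability $p$. It therefore
multiplies $\Phi$ by a factor whose expectation is
\begin{equation}\label{eq:step}
(1+\lambda p)\,e^{-\lambda p}\le1 .
\end{equation}

Call a state \emph{bad} if $c_i\ge\cb$ and
$\lambda g_iw_i<\lambda c_i/(1+\lambda)$. The second condition reads
$c_i/w_i>(1+\epsilon)g_i$ when $\lambda=\epsilon$, and
$c_i/w_i<(1-\epsilon)g_i$ when $\lambda=-\epsilon$. In a bad state,
by~\eqref{eq:phi} and~\eqref{eq:phibounds},
\begin{equation}\label{eq:bad}
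\Phi>(1+\lambda)^{c_i}\,e^{-\lambda c_i/(1+\lambda)}
=e^{c_i\varphi(\lambda)}\ge e^{\cb\,\varphi(\epsilon)} .
\end{equation}

End the run at its first bad state, if there is one. Let $\Phi_\ell$ be the
value of $\Phi$ after $\ell$ steps, or its last value if the run has already
ended. By~\eqref{eq:step} and induction, $\E[\Phi_\ell]\le1$.
By~\eqref{eq:bad} and Markov's inequality, a bad state occurs within $\ell$
steps with probability at most $e^{-\cb\,\varphi(\epsilon)}$. Let
$\ell\to\infty$, and take a union bound over the $2s$ pairs $(i,\lambda)$.
\end{proof}

The failure probability is at most $\delta$ as soon as
$\cb\ge\ln(2s/\delta)/\varphi(\epsilon)$. By~\eqref{eq:phibounds}, the
threshold~\eqref{eq:threshold} meets this condition for every
$\epsilon\le\epsilon_0$, and it meets it for every $\epsilon\in(0,1)$ once $4$
is replaced by $6$. This proves~\cite[Theorem~4]{BLP}, with the correction for
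$\epsilon>\epsilon_0$ that Theorem~\ref{thm:lb} below shows to be necessary.

If some $g_i$ is zero then AGS never stops by itself. Theorem~\ref{thm:apx} is
useful in this case too, since one may interrupt the run after any step and
rely on the estimates of the covered graphlets.

\section{Sampling efficiency of AGS}\label{sec:eff}

\subsection{Near-optimality of the greedy rule}
Suppose that all $g_i$ are positive, as otherwise no algorithm can see every
graphlet. The benchmark of~\cite{BLP} is the least number of samples that,
allocated in advance among the treelets, yields each graphlet at least $\cb$
times in expectation. We compare AGS with the fractional relaxation, which can
only be smaller:
\begin{equation}\label{eq:lp}
z=\min\Big\{\sum_j x_j \;:\; x\ge0,\ \ \sum_j a_{ji}x_j\ge\cb
\ \text{ for all } i\Big\}.
\end{equation}

\begin{theorem}\label{thm:cost}
Under greedy selection, the number $\tau$ of samples taken by AGS satisfies
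\[
\E[\tau]\le z\,(1+\ln s)
\qquad\text{and}\qquad
\Pr\big[\tau\ge2z\,(1+\ln(s+1))\big]\le e^{-\cb}.
\]
\end{theorem}

\begin{proof}
Call a sample \emph{useful} if it reports a graphlet that was not yet covered.
AGS stops after exactly $s\cb$ useful samples. Suppose that $r\ge1$ of them are
still missing, and let $v=\lceil r/\cb\rceil$. Each graphlet accounts for at
most $\cb$ of the missing samples, so the set $U$ of indices of uncovered
graphlets has size at least $v$. Summing the constraints of~\eqref{eq:lp} over
$U$, at an optimal $x$, gives $\sum_jx_j\sum_{i\in U}a_{ji}\ge v\cb$. Hence
\[
q:=\max_j\sum_{i\in U}a_{ji}\ \ge\ \frac{v\cb}{z}.
\]
The current treelet attains this maximum, because all treelets tie at the start
and a greedy selection is made whenever $U$ changes. Given the past, the number
$\tau_r$ of steps up to and including the next useful sample is thus geometric
with parameter $q$, and has mean at most $z/(v\cb)$. As $r$ ranges over
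$1,\ldots,s\cb$, each value $v=1,\ldots,s$ occurs $\cb$ times. Since
$\tau=\sum_r\tau_r$, we get $\E[\tau]\le z\sum_{v=1}^s1/v\le z(1+\ln s)$.

For the tail bound let $\theta=\cb/(2z)$, so that $2v\theta\le q\le1$. Summing
a geometric series gives
\[
\E\big[(1-\theta)^{-\tau_r}\,\big|\,\text{past}\big]
=\frac{q}{q-\theta}\le\frac{2v}{2v-1}\le\frac{v+1}{v}.
\]
The product of these bounds over all $r$ telescopes, so
$\E[e^{\theta\tau}]\le\E[(1-\theta)^{-\tau}]\le(s+1)^{\cb}$. Markov's
inequality completes the proof.
\end{proof}

In particular, AGS stops almost surely. Since $s\le2^{k^2}$, and since
$e^{-\cb}\le\delta$ for the threshold~\eqref{eq:threshold}, it takes
$O(z\ln s)=O(k^2z)$ samples both in expectation and with probability at least
$1-\delta$. This proves~\cite[Theorem~6]{BLP}.

\subsection{A lower bound on the threshold}
Finally, we show that the exponent in Theorem~\ref{thm:apx} is optimal. This is
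the reason for the restriction $\epsilon\le\epsilon_0$.

\begin{theorem}\label{thm:lb}
Let $k=3$. For every $\epsilon\in(0,1)$ and $\cb\ge1$ there is a colored graph
on which AGS, with greedy selection, outputs an estimate larger than
$(1+\epsilon)g_i$ for some $i$ with probability at least
$e^{-\cb\,\varphi(\epsilon)}/(3\sqrt{\cb})$. Consequently, for every
$\epsilon>\epsilon_0$ and all sufficiently small $\delta$, there is a colored
graph on which AGS with the threshold~\eqref{eq:threshold} fails with
probability larger than $\delta$.
\end{theorem}

\begin{proof}
Let $G$ be the disjoint union of one colorful triangle and $N$ colorful
three-node paths. Here $s=2$ and there is only one treelet, so the selection is
trivially greedy. The samples are independent, and each reports the triangle
with probability $p=3/(N+3)$. Every step adds $p$ to the weight of the
triangle.

Let $\mu=\cb/(1+\epsilon)$ and $L=\lceil\mu/p\rceil-1$. Then $Lp<\mu$, and
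$Lp\to\mu$ as $N\to\infty$. Take $N$ large enough that $L\ge2\cb$, and draw the
first $L$ samples in advance. If exactly $\cb$ of them report the triangle,
then AGS stops within $L$ steps. Its estimate for the triangle is then at least
$\cb/(Lp)>1+\epsilon$, while the true count is $1$. As $N\to\infty$, the
probability of this event satisfies
\[
\binom{L}{\cb}p^{\cb}(1-p)^{L-\cb}\ \longrightarrow\
\frac{e^{-\mu}\mu^{\cb}}{\cb\,!}
\ \ge\ \frac{e^{-\cb\,\varphi(\epsilon)}}{e\sqrt{\cb}},
\]
where we used $\cb\,!\le e\sqrt{\cb}\,(\cb/e)^{\cb}$. Since $e<3$, the first
claim holds for $N$ large enough.

For the second claim, \eqref{eq:threshold} with $s=2$ gives
$\delta\le4e^{-\epsilon^2(\cb-1)/4}$. The ratio between the failure probability
and $\delta$ is therefore at least
\[
\frac{\exp\big(\cb\,(\epsilon^2/4-\varphi(\epsilon))\big)}
     {12\,e^{1/4}\sqrt{\cb}} .
\]
For $\epsilon>\epsilon_0$ we have $\epsilon^2/4>\varphi(\epsilon)$
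by~\eqref{eq:phibounds}. As $\delta\to0$ we have $\cb\to\infty$, and the ratio
tends to infinity.
\end{proof}

\section{Conclusions}
The accuracy of AGS follows from a one-step inequality, and it does not depend
on how the treelets are chosen. The choice matters only for the number of
samples, which we bounded, as in~\cite{BLP}, for the exact greedy rule. A
natural question is whether a similar bound holds for some rule that relies
only on the estimated counts.

\begin{thebibliography}{99}
\bibitem{Freedman}
D.~Freedman.
Another note on the Borel--Cantelli lemma and the strong law, with the Poisson
approximation as a by-product.
\emph{Ann. Probab.}, 1(6):910--925, 1973.
\end{thebibliography}

\end{document}
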